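# On the asymptotic normality of $\phi$-projection estimators at almost every distribution: sharp thresholds for convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $\phi$-projection estimators on closed convex sets of probability vectors with $m\ge4$ components, assuming that projections preserve full support. The function $\phi$ is strictly convex and twice continuously differentiable, but $\phi''$ may have isolated zeros, at which $\phi$ is flat of order at most $r$. If $r\le5$, we show that the estimator is asymptotically normal at Lebesgue-almost every data-generating distribution. If $r\le5+4/(m-3)$ and $\phi''$ is locally Lipschitz, this remains true along a set of sample sizes of density one. Both thresholds are exact. Above the first, we construct a divergence and a convex set for which $\sqrt n$-consistency fails on all but an arbitrarily small fraction of the simplex. Above the second, it fails there along every subsequence of sample sizes. For suitable infinitely flat $\phi$, convergence is arbitrarily slow. These failures are arithmetic: adding uniform noise to the counts restores asymptotic normality almost everywhere.

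**Keywords** asymptotic normality · $\phi$-projection / minimum $\phi$-divergence estimators · jittering · misspecification · rational points · singular Hessian

## 1 Introduction

The $\phi$-projection $\mathcal S^*(q_0)$ of a probability vector $q_0\in(0,1)^m$ on a set $\mathcal M$ is the element of $\mathcal M$ with the smallest $\phi$-divergence relative to $q_0$. Its natural estimator is $\mathcal S^*(q_n)$, where $q_n$ is the vector of relative frequencies in a sample of size $n$. Building on Jiménez-Gamero et al. (2011) and Gietl and Reffel (2017), Geenens et al. (2024) proved, for smoothly parametrized sets, that $\mathcal S^*$ is continuously differentiable at $q_0$ if nearby projections are unique and interior and a certain Hessian matrix is invertible. Asymptotic normality follows, whether or not $q_0\in\mathcal M$. For convex $\mathcal M$, they deduce invertibility from the strong convexity of $\phi$. Their Remark 2 shows, with $\phi(x)=(x-1)^4$, that the Hessian can otherwise be singular at a particular $q_0$.

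It is well known that singular Hessians and non-differentiable functionals lead to nonstandard limits at particular distributions (see, e.g., Dümbgen 1993; Eltzner and Huckemann 2019; Fang and Santos 2019). One may still hope that such distributions are exceptional, so that invertibility and strong convexity could be dropped at the price of a null set of vectors $q_0$.

The closest earlier results that we know of concern metric projections on closed sets. These are differentiable almost everywhere in Euclidean space (Asplund 1973) and for norms with nondegenerate curvature (Abatzoglou 1980; see also Zajíček 1983). For the $\ell^p$ norm with $p>2$, Sjödin (2018) proved that a coordinate of the projection is differentiable almost everywhere on the set where it differs from the corresponding input coordinate, and obtained a Hölder condition of order $1/(p-1)$ where the two agree. A bound of that order is too weak to give a central limit theorem.

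The purpose of this work is to determine exactly how far the hope is justified for convex sets. Assume that projections preserve full support and that $\phi''(x)\ge c|x-z|^{r-2}$ near each zero $z$ of $\phi''$. Table 1 gives the answer. Its positive entries include the endpoints. Its negative entries come from examples in which the failure occurs on a proportion of the simplex as close to one as desired. In these examples, the error matches our general upper bounds up to logarithmic factors. The thresholds are sharp over the class of all such $\phi$ and $\mathcal M$; individual divergences can do better.

**Table 1** Is the estimator asymptotically normal at rate $\sqrt n$ for almost every $q_0$? Here $m\ge4$, $r_m=5+4/(m-3)$, and Conditions 1–4 below are assumed.

| | $r\le5$ | $5<r\le r_m$ | $r>r_m$ |
|---|---|---|---|
| Along all sample sizes | yes | can fail | can fail |
| Along a set of density one (depending on $q_0$) | yes | yes | can fail along every subsequence |
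| After jittering the counts | yes | yes | yes |

The thresholds arise as follows. Outside a null set, the only troublesome vectors $q_0$ are those projected into certain flat pieces of $\mathcal M$. At distance $t$ from a compact set of such vectors, $\mathcal S^*$ differs from a Lipschitz map by $O(t^{2/(r-1)})$. A continuously distributed estimator of $q_0$ would typically fall in that set, but $q_n$ is rational and can miss it systematically. The relevant distance is $t=n^{-1}$ for the worst sample sizes and $t=n^{-1-1/(m-3)}$ for typical ones. Comparing $t^{2/(r-1)}$ with $n^{-1/2}$ gives $5$ and $r_m$.

Our separation of degenerate from nondegenerate coordinates is in the spirit of Sjödin (2018). The second threshold requires a density theorem for rational points in thin tubes. Its proof adapts a method of metric Diophantine approximation, in which one discards a small set of points with degenerate lattices and applies Minkowski's theorems to the rest (see, e.g., Beresnevich 2012). The counterexamples use an inequality usually attributed to Glaeser (1963). Jittering is a standard device for count data (see, e.g., Machado and Santos Silva 2005).

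The remaining sections proceed as follows. Section 2 fixes the setting, Section 3 states the positive results, and Section 4 constructs the counterexamples. The proofs are collected in three appendices.

## 2 Preliminaries on $\phi$-projections and their estimators

### 2.1 Notation

Let $\mathcal P$ be the set of probability vectors in $[0,1]^m$, let $\mathring{\mathcal P}=\mathcal P\cap(0,1)^m$, and let $\lambda$ be the uniform probability measure on $\mathcal P$. For subsets of $\mathcal P$, null sets refer to $\lambda$, while neighborhoods, density points and derivatives are relative to the affine hull of $\mathcal P$. We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_m$ for the canonical basis and $\mathbf 1$ for a vector of ones. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Conditions on $\phi$ and $\mathcal M$

**Condition 1 (Regularity of $\phi$)** *The function $\phi$ is strictly convex and twice continuously differentiable on $(0,\infty)$, the zeros of $\phi''$ are isolated, and $\phi(0)=\lim_{x\to0^+}\phi(x)\in(-\infty,\infty]$.*

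For $s\in\mathcal P$ and $q\in\mathring{\mathcal P}$, let $D_\phi(s\mid q)=\sum_{i=1}^m q_i\phi(s_i/q_i)$.

**Condition 2 (Convexity and support)** *The set $\mathcal M\subset\mathcal P$ is nonempty, closed and convex. For every $q\in\mathring{\mathcal P}$, all minimizers of $D_\phi(\cdot\mid q)$ on $\mathcal M$ lie in $\mathring{\mathcal P}$.*

The support requirement corresponds to Condition 22 of Geenens et al. (2024), and is automatic if $\mathcal M\subset\mathring{\mathcal P}$. Conditions 1 and 2 are assumed until the end of Section 3.

By strict convexity, the minimizer $\mathcal S^*(q)$ is unique. By compactness, it is then continuous in $q\in\mathring{\mathcal P}$ (see also Gietl and Reffel 2017). With $u_i(q)=\mathcal S_i^*(q)/q_i$, it satisfies

$$\sum_{i=1}^m\phi'(u_i(q))\,\{s_i-\mathcal S_i^*(q)\}\ge0,\qquad s\in\mathcal M.\tag{1}$$

The next two conditions are imposed only where stated.

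**Condition 3 (Flatness of order at most $r$)** *We have $r>2$ and $\liminf_{x\to z}\phi''(x)/|x-z|^{r-2}>0$ at every zero $z$ of $\phi''$.*

**Condition 4 (Lipschitz second derivative)** *The function $\phi''$ is locally Lipschitz on $(0,\infty)$.*

For $m\ge4$, the rates of convergence will be governed by

$$\alpha=\frac2{r-1},\qquad\beta=\frac2{r-1}\Big(1+\frac1{m-3}\Big).$$

Note that $\alpha\ge1/2$ if and only if $r\le5$, and that $\beta\ge1/2$ if and only if $r\le5+4/(m-3)$.

### 2.3 The estimators

Let $q_n$ be the vector of relative frequencies of the first $n$ terms of an i.i.d. sequence with distribution $q_0\in\mathring{\mathcal P}$. Its jittered version is $\tilde q_n=q_n+\xi/n$. Here $(\xi_1,\dots,\xi_{m-1})$ is uniform on $[-1/2,1/2]^{m-1}$ and independent of the sample, and $\xi_m=-\sum_{i<m}\xi_i$. Almost surely, both vectors eventually lie in $\mathring{\mathcal P}$, so the definition of $\mathcal S^*$ elsewhere is immaterial.

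## 3 On asymptotic normality at almost every distribution

### 3.1 Framework

We compare $\mathcal S^*$ with a map in which the degenerate ratios $u_i$ are replaced by their average. For $q\in\mathring{\mathcal P}$, let $I(q)=\{i:\phi''(u_i(q))=0\}$. For $I\subset\{1,\dots,m\}$, the set $U_I=\{q:I(q)\subset I\}$ is open. On it, define

$$T_I(q)_i=\begin{cases}\mathcal S_i^*(q),&i\notin I,\\ q_i\,\bar u_I(q),&i\in I,\end{cases}\qquad\text{where}\quad\bar u_I(q)=\frac{\sum_{i\in I}\mathcal S_i^*(q)}{\sum_{i\in I}q_i}.$$

In particular, $T_I=\mathcal S^*$ when $|I|\le1$. The results of this subsection are proven in Appendix A.

**Lemma 5** *The map $T_I$ is locally Lipschitz on $U_I$, and so is $\bar u_I$ if $I\ne\varnothing$.*

By Rademacher's theorem, $T_{I(q_0)}$ is differentiable at $q_0$ for almost every $q_0$. Let $J(q_0)$ be a matrix representing its derivative, and put

$$R_n=\mathcal S^*(q_n)-\mathcal S^*(q_0)-J(q_0)(q_n-q_0).$$

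Whenever $R_n=o_{\mathbb P}(n^{-1/2})$, the central limit theorem gives

$$\sqrt n\{\mathcal S^*(q_n)-\mathcal S^*(q_0)\}\rightsquigarrow N\big(0,\ J(q_0)\{\operatorname{diag}(q_0)-q_0q_0^\top\}J(q_0)^\top\big).\tag{2}$$

The difficulty is concentrated on sets of the following type.

**Definition 6 (Flat block)** *A compact set $K\subset\mathring{\mathcal P}$ is a flat block if there are a set $I$ with $2\le|I|\le m-2$, a zero $z$ of $\phi''$ and $\rho>0$ such that, for every $x\in K$:*

*(i) $I(x)=I$ and $u_i(x)=z$ for all $i\in I$;*

*(ii) $\mathcal S^*(x)+w\in\mathcal M$ for every $w$ supported in $I$ with $\sum_iw_i=0$ and $\|w\|\le\rho$.*

**Proposition 7 (Decomposition of the simplex)** *There are countably many flat blocks such that almost every $q_0$ either belongs to one of them or has a neighborhood on which $\mathcal S^*=T_{I(q_0)}$.*

It follows that (2) holds almost everywhere if $m\le3$ or if $\phi''>0$. From now on, $m\ge4$.

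On a flat block $K$, we have $\mathcal S^*=T_I$. To describe what happens nearby, let $d=m-|I|$ and let $\pi:\mathbb R^m\to\mathbb R^d$ retain the coordinates outside $I$. For $x\in K$, define $v(x)\in\mathbb R^d$ by

$$v_l(x)=x_l\,\frac{\phi'(u_l(x))-\phi'(z)}{u_l(x)\,\phi''(u_l(x))},\qquad l\notin I.$$

None of these components vanishes.

**Proposition 8 (Quadratic bound)** *Let $K$ be a flat block and assume Condition 3. There are $C,\delta>0$ such that, for all $x\in K$ and $q\in\mathcal P$ with $\|q-x\|\le\delta$,*

$$\|\mathcal S^*(q)-T_I(q)\|^{r-1}\le C\|\pi(q-x)\|^2.\tag{3}$$

*If Condition 4 also holds, then $v(x)$ is a Lipschitz function of $\pi(x)$ on $K$ and, for all $\tau\in[-1,1]$,*

$$\|\mathcal S^*(q)-T_I(q)\|^{r-1}\le C\big\{\|\pi(q-x)-\tau v(x)\|+\|\pi(q-x)\|^2\big\}^2.\tag{4}$$

### 3.2 The case of all sample sizes

The remaining results of Section 3 are proven in Appendix B.

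**Theorem 9 (All sample sizes)** *Under Conditions 1 and 2, the following hold for almost every $q_0$.*

*(i) The jittered estimator satisfies $\mathcal S^*(\tilde q_n)-\mathcal S^*(q_0)=J(q_0)(q_n-q_0)+o_{\mathbb P}(n^{-1/2})$.*

*(ii) Under Condition 3, $R_n=o_{\mathbb P}(n^{-1/2}+n^{-\alpha})$. In particular, (2) holds if $r\le5$.*

### 3.3 The case of most sample sizes

By (4), a displacement along $v(x)$ costs much less than a transversal one. We therefore need to know that most rational points lie in thin tubes centered on a given set.

Let $d\ge2$ and $k=d-1$, and write $y=(y',y_d)\in\mathbb R^k\times\mathbb R$. Given a bounded Lipschitz map $g:\mathbb R^d\to\mathbb R^k$, set

$$B_x(a,b)=\{y\in\mathbb R^d:|y_d|\le a,\ \|y'-y_d\,g(x)\|_\infty\le b\}.$$

**Proposition 10 (Rational points in tubes)** *Let $F\subset\mathbb R^d$ be compact. For almost every $x_0\in F$, the following holds for all $A\ge1$ and $\epsilon\in(0,1]$. As $N\to\infty$ through powers of two, there are only $o(N^{1+d/2})$ pairs $(n,j)\in\mathbb Z\times\mathbb Z^d$ such that*

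$$N<n\le2N,\qquad\Big\|\frac jn-x_0\Big\|_\infty\le\frac A{\sqrt N},\qquad\frac jn\notin\bigcup_{x\in F}\big\{x+\epsilon B_x(N^{-1},N^{-1-1/k})\big\}.\tag{5}$$

**Theorem 11 (Most sample sizes)** *Assume Conditions 1–4. For almost every $q_0$, there is a set of integers of natural density one along which $R_n=o_{\mathbb P}(n^{-1/2}+n^{-\beta})$. In particular, (2) holds along that set if $r\le5+4/(m-3)$.*

### 3.4 The case of $\phi(x)=|x-1|^r$

The obvious candidates for a counterexample are the functions $|x-1|^r$, which include the example of Geenens et al. (2024). They turn out to be harmless.

**Proposition 12** *Assume Conditions 1 and 2, and that $\phi''$ vanishes only at $1$. Suppose that, for some $a\in\mathbb R$, the function*

$$x\mapsto\frac{\phi'(x)-\phi'(1)}{x\phi''(x)}-a(x-1)\tag{6}$$

*is either strictly positive or strictly negative throughout $(0,\infty)\setminus\{1\}$. Then every flat block is null, so that (2) holds for almost every $q_0$.*

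For $\phi(x)=|x-1|^r$ and $a=1/(r-1)$, the function (6) equals $-(x-1)^2/\{(r-1)x\}$. The proposition thus applies for every $r>2$.

## 4 Counterexamples showing that the thresholds are exact

### 4.1 A family of divergences and convex sets

Proposition 12 suggests choosing $\phi$ so that (6) vanishes identically. With $a=1/(r-1)$, this leads to

$$\phi_r(x)=\int_1^x\operatorname{sgn}(t-1)\,\Big|1-\frac1t\Big|^{r-1}dt,\qquad\phi_r''(x)=(r-1)\frac{|x-1|^{r-2}}{x^r}.$$

The function $\phi_2(x)=x-1-\log x$ gives maximum likelihood. For $r\ge3$, $\phi_r$ satisfies Conditions 1, 3 and 4. It is real analytic on $(0,\infty)$ when $r$ is an even integer.

Fix $m\ge4$, $r>2$ and $\gamma\in(0,1/(2m))$. In this section, $k=m-3$ and $\bar s=(s_3,\dots,s_{m-1})$ for $s\in\mathbb R^m$. Let

$$\Omega=\{q\in\mathcal P:\min_iq_i\ge2\gamma\},\qquad G(y)=\Big(\gamma^{2-r}+k^{1-r}\sum_{l=1}^ky_l^{2-r}\Big)^{-1/(r-2)},\quad y\in(0,\infty)^k.$$

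The function $G$ is increasing in each variable, and $0<G<\gamma$. Hence, for $q\in\Omega$, the equation

$$q_m-k\tau=G(\bar q+\tau\mathbf 1)$$

has a unique positive solution $\tau(q)$, and $\gamma<k\tau(q)<q_m$. Put

$$y(q)=\bar q+\tau(q)\mathbf 1,\qquad\mathcal S^0(q)=\big(q_1,\ q_2,\ y(q),\ G(y(q))\big)\in\mathring{\mathcal P}.$$

By the implicit function theorem, $\mathcal S^0$ is smooth, and therefore Lipschitz on $\Omega$. Let $2\eta_0>0$ be the smallest value taken by its coordinates on $\Omega$. For $h:\mathbb R^k\to[0,\infty)$, define

$$\mathcal M_h=\big\{s\in\mathcal P:\min_is_i\ge\eta_0,\ \ s_m\le G(\bar s)-h(\bar s)s_1^2\big\}.$$

We allow $\phi_r$ to be modified near $0$ and near $1$.

**Condition 13 (Admissible $\phi$)** *Condition 1 holds, $\phi'(1)=0$, and $\phi'(x)=\phi_r'(x)$ whenever $x\ge\eta_0$ and $|x-1|\ge\gamma/k$.*

Let $\|h\|_{C^2}$ be the largest of the suprema of $|h|$, $\|\nabla h\|$ and the operator norm of $\nabla^2h$. The results of this section are proven in Appendix C.

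**Proposition 14 (Projection on $\mathcal M_h$)** *There is $\kappa>0$, depending only on $m,r,\gamma$ and on a given $\phi$ satisfying Condition 13, with the following property. If $h\ge0$ is twice continuously differentiable and $\|h\|_{C^2}\le\kappa$, then $\mathcal M_h$ satisfies Condition 2. Moreover, for every $q\in\Omega$, the $\phi$-projection on $\mathcal M_h$ satisfies*

$$\phi'(u_2(q))-\phi'(u_1(q))\ge\frac{\eta_0}4\,h(y(q)),\tag{7}$$

*and $\mathcal S^*(q)=\mathcal S^0(q)$ whenever $h(y(q))=0$.*

We now choose $h$ so that $h(y(q))$ vanishes for most $q$ but is comparatively large at every rational $q$.

**Lemma 15 (Choice of $h$)** *For all $\kappa,\epsilon>0$, there are $c>0$ and a twice continuously differentiable $h\ge0$ such that $\|h\|_{C^2}\le\kappa$, $\lambda\{q\in\Omega:h(y(q))>0\}<\epsilon$ and the following holds. For all $n\ge2$ and all $q\in\Omega$ with $nq\in\mathbb Z^m$,*

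$$h(y(q))\ge\frac c{(\log n)^6}\times\begin{cases}n^{-2}&\text{if $n$ is a power of two},\\ n^{-2-2/k}&\text{in all cases}.\end{cases}$$

### 4.2 Lower bounds on the estimation error

**Theorem 16 (Sharpness of both thresholds)** *Let $m\ge4$, $r>5$, $\epsilon>0$ and $\phi=\phi_r$. There are a compact convex set $\mathcal M\subset\mathring{\mathcal P}$ and a set $\mathcal B\subset\mathring{\mathcal P}$ with $\lambda(\mathcal B)>1-\epsilon$ such that, for every $q_0\in\mathcal B$, almost surely:*

*(i) for all sufficiently large powers of two $n$,*

$$\|\mathcal S^*(q_n)-\mathcal S^*(q_0)\|\ge n^{-\alpha}(\log n)^{-2};$$

*(ii) if $r>5+4/(m-3)$, then, for all sufficiently large $n$,*

$$\|\mathcal S^*(q_n)-\mathcal S^*(q_0)\|\ge n^{-\beta}(\log n)^{-2}.$$

*In particular, $\sqrt n\,\|\mathcal S^*(q_n)-\mathcal S^*(q_0)\|\to\infty$ along the powers of two in case (i), and along the whole sequence in case (ii).*

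Thus neither the thresholds nor the exponents in Theorems 9 and 11 can be improved. For example, take the analytic function $\phi_6$. Asymptotic normality can fail on most of the simplex for every $m\ge4$. For $m\le7$, it always survives almost everywhere along a set of sample sizes of density one. For $m\ge8$, it need not survive along any subsequence.

Without a bound on the order of flatness, no rate is guaranteed.

**Theorem 17 (Arbitrarily slow convergence)** *Let $m\ge4$, $\epsilon>0$, and let $(\epsilon_n)$ be a positive sequence tending to zero. There are a function $\phi\in C^\infty(0,\infty)$ with $\phi''(x)>0$ for $x\ne1$, a compact convex set $\mathcal M\subset\mathring{\mathcal P}$ and a set $\mathcal B\subset\mathring{\mathcal P}$ with $\lambda(\mathcal B)>1-\epsilon$ such that, for every $q_0\in\mathcal B$, almost surely,*

$$\|\mathcal S^*(q_n)-\mathcal S^*(q_0)\|\ge\epsilon_n\qquad\text{for all sufficiently large }n.$$

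By Theorem 9 (i), the jittered estimator is asymptotically normal almost everywhere in all these examples.

*Remark 1* The examples also fit the parametric framework of Geenens et al. (2024). The values of $\phi$ on $[0,\eta_0)$ play no role, so $\phi$ can be made finite and continuous at $0$. For $q\in\Omega$, the proof of Proposition 14 shows that all coordinates of $\mathcal S^*(q)$ exceed $\eta_0$. Since $\mathcal S^*(q)\ne q$, the constraint on $s_m$ must then be active. Hence $\mathcal S^*(q)$ is also the unique projection of $q$ on the surface

$$\{s\in\mathcal M_h:s_m=G(\bar s)-h(\bar s)s_1^2\}.$$

This surface has a twice continuously differentiable parametrization by $(s_1,\bar s)$, and the optimal parameter is interior. At every point of $\mathcal B$, all assumptions of their Theorem 19 therefore hold, except invertibility. ∎

## A Proofs of the results of Section 3.1

**Proof of Lemma 5** For $q,q'\in\mathring{\mathcal P}$, write $u=u(q)$, $u'=u(q')$ and $\Delta_i=\phi'(u_i')-\phi'(u_i)$. Adding the inequalities (1) at $q$ and $q'$ gives $\sum_i\Delta_i(q_i'u_i'-q_iu_i)\le0$, that is,

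$$\sum_iq_i'\Delta_i(u_i'-u_i)\le-\sum_iu_i\Delta_i(q_i'-q_i).$$

Let $q,q'$ range over a compact subset of $\mathring{\mathcal P}$. The ratios then stay in a compact subinterval of $(0,\infty)$, on which $\phi'$ is increasing and Lipschitz. Thus $\Delta_i(u_i'-u_i)\ge c\Delta_i^2$, and

$$\|\Delta\|^2\le C\sum_i|\Delta_i|\,|q_i'-q_i|.\tag{8}$$

Consequently, every $\phi'\circ u_i$ is locally Lipschitz. On $U_I$, we have $\phi''(u_l)>0$ for $l\notin I$, so $u_l$ and $\mathcal S_l^*$ are locally Lipschitz there. The claim follows because $\sum_{i\in I}\mathcal S_i^*=1-\sum_{l\notin I}\mathcal S_l^*$. ∎

**Proof of Proposition 7** Since $\phi''$ has countably many zeros, $\mathring{\mathcal P}$ is a countable union of Borel sets

$$E=\{q:I(q)=I,\ u_i(q)=z_i\text{ for }i\in I\}.$$

There is nothing to prove if $|I|\le1$ or $E$ is null. Otherwise, fix distinct $i,j\in I$.

Almost every $q\in E$ lies strictly between two other points of $E$ on the line $q+\mathbb R(e_i-e_j)$. Indeed, a compact subset of $E$ has at most two extreme points on each such line, so this follows from Fubini's theorem and inner regularity.

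If $q$ and $q'=q+\tau(e_i-e_j)$ belong to $E$, the right side of (8) vanishes. Hence $u(q')=u(q)$ and

$$\mathcal S^*(q')=\mathcal S^*(q)+\tau(z_ie_i-z_je_j).$$

Both projections have total mass one, so $z_i=z_j$. Thus all the $z_i$ have a common value $z$. Using both signs of $\tau$, all pairs $i,j$ and the convexity of $\mathcal M$, we see that almost every point of $E$ satisfies Definition 6 (ii) for some $\rho>0$. There are three cases.

If $|I|\le m-2$, the points of $E$ at which a given $\rho\in\{1,1/2,1/3,\dots\}$ works form a relatively closed subset of $E$. By inner regularity, $E$ is a countable union of flat blocks up to a null set.

If $|I|=m-1$, let $l$ be the remaining index. Then (1) reads $\{\phi'(u_l(q))-\phi'(z)\}\{s_l-\mathcal S_l^*(q)\}\ge0$, and the first factor is nonzero. So $\mathcal S_l^*(q)$ is the minimum or the maximum of $s_l$ on $\mathcal M$. Since $1-\mathcal S_l^*(q)=z(1-q_l)$, the coordinate $q_l$ takes at most two values on $E$. This contradicts $\lambda(E)>0$.

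If $|I|=m$, then $z=1$, and almost every point of $E$ is interior to $\mathcal M$. Near such a point, $\mathcal S^*$ and $T_I$ are both the identity. ∎

**Proof of Proposition 8** Put $\psi=\phi'-\phi'(z)$. Since total masses agree, (1) holds with $\psi$ in place of $\phi'$. Write $s=\mathcal S^*(q)$, $u=u(q)$, $s^0=\mathcal S^*(x)$ and $u^0=u(x)$. Define

$$\tilde z=z\,\frac{\sum_{i\in I}x_i}{\sum_{i\in I}q_i},\qquad\tilde s_i=\tilde zq_i\quad(i\in I),\qquad\tilde s_l=s_l^0\quad(l\notin I).$$

Then $|\tilde z-z|\le C\|\pi(q-x)\|$. The vector $\tilde s-s^0$ is supported in $I$, sums to zero and, for small $\delta$, has norm at most $\rho/2$. Therefore $\tilde s\pm(\rho/3)(e_i-e_j)\in\mathcal M$ for $i,j\in I$, and (1) at $q$ gives

$$\frac\rho3|\psi(u_i)-\psi(u_j)|\le\sum_{l=1}^m\psi(u_l)(\tilde s_l-s_l).$$

Since $\psi(u_l^0)=0$ for $l\in I$, (1) at $x$ gives $\sum_l\psi(u_l^0)(\tilde s_l-s_l)\le0$. Also, $\sum_l(\tilde s_l-s_l)=0$. For every $\tau\le1$, we obtain

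$$\frac\rho3|\psi(u_i)-\psi(u_j)|\le\sum_{l=1}^m\{\psi(u_l)-(1-\tau)\psi(u_l^0)-\psi(\tilde z)\}(\tilde s_l-s_l).$$

A term with $l\in I$ equals $q_l\{\psi(u_l)-\psi(\tilde z)\}(\tilde z-u_l)\le0$. For $l\notin I$, let

$$\zeta_l=\psi(s_l^0/q_l)-(1-\tau)\psi(u_l^0)-\psi(\tilde z).$$

By compactness of $K$ and uniform continuity, for small $\delta$ we have $\psi'\ge c$ between $u_l$ and $s_l^0/q_l$. The corresponding term is thus at most

$$\zeta_l(s_l^0-s_l)-c(s_l^0-s_l)^2\le\frac{\zeta_l^2}{2c}-\frac c2(s_l^0-s_l)^2.$$

We have proved that

$$\max_{i,j\in I}|\psi(u_i)-\psi(u_j)|+\|\pi(s-s^0)\|^2\le C\|\zeta\|^2.\tag{9}$$

Since $\psi(z)=\psi'(z)=0$, a Taylor expansion gives, uniformly in $x\in K$ and $\tau$,

$$\zeta_l=-\frac{u_l^0\phi''(u_l^0)}{x_l}\{q_l-x_l-\tau v_l(x)\}+o(\|\pi(q-x)\|).\tag{10}$$

So far, only Conditions 1 and 2 have been used. Under Condition 4, the remainder in (10) is $O(\|\pi(q-x)\|^2)$.

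Integrating the bound in Condition 3 shows that $|\psi(a)-\psi(b)|\ge c|a-b|^{r-1}$ for $a,b$ near $z$. Moreover, $\|s-T_I(q)\|\le\max_{i,j\in I}|u_i-u_j|$. Hence (9) and (10) give (3), on taking $\tau=0$, and they give (4) under Condition 4.

Finally, for $x,x'\in K$, the terms of (8) with $i\in I$ vanish, so $\|\Delta\|\le C\|\pi(x'-x)\|$. For $l\notin I$, the divided differences of $\phi'$ on the compact set $u_l(K)$ are bounded away from zero. Thus $u_l(x)$ is a Lipschitz function of $\pi(x)$ on $K$. Under Condition 4, so is $v(x)$. ∎

## B Proofs of the results of Sections 3.2–3.4

We use a standard consequence of the local limit theorem. For fixed positive cell probabilities, every point probability of a multinomial distribution with $n$ trials and $d+1$ cells is at most $Cn^{-d/2}$. In particular,

$$\sup_j\mathbb P(q_n=j/n)\le Cn^{-(m-1)/2},\qquad\sup_j\mathbb P\{\pi(q_n)=j/n\}\le Cn^{-d/2}.\tag{11}$$

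**Proof of Theorem 9** By Lemma 5 and Proposition 7, it suffices to consider almost every point $q_0$ of a flat block $K$. We may assume that $T_I$ is differentiable at $q_0$. As $T_I(q_0)=\mathcal S^*(q_0)$, only the difference $\mathcal S^*-T_I$ remains to be controlled.

(i) We may assume that $q_0$ is a density point of $K$. By (11), the density of $\tilde q_n$ is at most $Cn^{(m-1)/2}$. For every fixed $A$, it follows that

$$\mathbb P\big(\tilde q_n\notin K,\ \|\tilde q_n-q_0\|\le An^{-1/2}\big)\le Cn^{(m-1)/2}\,o(n^{-(m-1)/2})\to0.$$

Since $\sqrt n(\tilde q_n-q_0)$ is tight, $\mathbb P(\tilde q_n\in K)\to1$. On that event, $\mathcal S^*(\tilde q_n)=T_I(\tilde q_n)$.

(ii) Covering $K$ by finitely many compact subsets, we may assume that its diameter is at most $\delta/2$, with $\delta$ as in Proposition 8. With probability tending to one, that proposition then applies to $q=q_n$ and every $x\in K$.

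Let $F=\pi(K)$. Preimages of null sets under $\pi$ are $\lambda$-null, so we may assume that $\pi(q_0)$ is a density point of $F$. Fix $A\ge1$ and $\epsilon\in(0,1/2)$. Consider the points $j/n$ within distance $An^{-1/2}$ of $\pi(q_0)$ and at distance more than $\epsilon/n$ from $F$. The balls of radius $\epsilon/n$ around them are disjoint and miss $F$, so their total volume is $o(n^{-d/2})$. There are therefore $o(n^{d/2})$ such points. By (11) and tightness,

$$\operatorname{dist}(\pi(q_n),F)=o_{\mathbb P}(n^{-1}).$$

Now (3) gives $\mathcal S^*(q_n)-T_I(q_n)=o_{\mathbb P}(n^{-\alpha})$. ∎

**Proof of Proposition 10** In this proof, distances refer to the supremum norm, $|\cdot|$ also denotes Lebesgue measure, and $N$ is a power of two. Let $\Lambda\ge1$ bound both $g$ and its Lipschitz constant, and put $a_0=1/(2\Lambda)$. Note that $|B_x(a,b)|=2^dab^k$.

*Step 1: a volume bound.* For $l>a\Lambda$ and $j\in\mathbb Z^d$,

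$$|\{x:j-lx\in B_x(a,b)\}|\le\frac{2a}l\Big(\frac{2b}{l-a\Lambda}\Big)^k.\tag{12}$$

Indeed, $x_d$ is confined to an interval of length $2a/l$. If $x$ and $\tilde x$ belong to the set and have the same last coordinate, subtracting the defining inequalities gives $(l-a\Lambda)\|x'-\tilde x'\|_\infty\le2b$.

For an integer $l\ge1$ and $b\le1$, let

$$X_l(b)=\{x:j-lx\in B_x(a_0,b)\text{ for some }j\in\mathbb Z^d\}.$$

Let $Q$ be a cube of side at least $1/l$. As $B_x(a_0,b)\subset[-2,2]^d$, at most $6^dl^d|Q|$ values of $j$ contribute to $X_l(b)\cap Q$. By (12),

$$|X_l(b)\cap Q|\le C_0b^k|Q|.\tag{13}$$

Here and below, $C_0,\dots,C_3$ depend only on $d$ and $\Lambda$.

*Step 2: discarding degenerate points.* By (13), the union of the sets $X_l(N^{-3/(4k)})$ over $l\le\sqrt N$ meets $F$ in measure $O(N^{-1/4})$. This is summable over powers of two. Let $F_\nu$ be the set of points of $F$ that avoid these unions for all $N\ge2^\nu$. By the Borel–Cantelli lemma, almost every $x_0\in F$ is a density point of some $F_\nu$. Fix such $x_0$ and $\nu$.

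Let $Q$ be the cube with center $x_0$ and side $2A/\sqrt N$. Fix a small $\eta>0$, and set

$$b=(\eta N)^{-1/k},\qquad H=(F_\nu\cap Q)\setminus\bigcup_{1\le l\le\eta^2N}X_l(b).$$

For large $N$, we have $b\le N^{-3/(4k)}$, so the sets with $l\le\sqrt N$ do not meet $F_\nu$. Inequality (13) applies on $Q$ to each of the others. Therefore

$$|H|\ge\{1-C_0\eta-o(1)\}|Q|.\tag{14}$$

*Step 3: counting lattice points.* For $x\in H$, consider the symmetric parallelepiped

$$\Pi_x=\{(l,j)\in\mathbb R\times\mathbb R^d:|l|\le\eta^2N,\ j-lx\in B_x(a_0,b)\}.$$

Its volume is $2^{d+1}a_0\eta$. It contains no nonzero integer point: the case $l\ne0$ is excluded by the definition of $H$, and the case $l=0$ by $a_0,b<1$. Its successive minima are thus at least one.

Minkowski's second theorem (Cassels 1959, Chapter VIII) states that their product is at most $2^{d+1}/|\Pi_x|$. Hence $(a_0\eta)^{-1}\Pi_x$ contains $d+1$ linearly independent integer vectors. Rounding coordinates in this basis shows that the integer translates of $(C_1/\eta)\Pi_x$ cover $\mathbb R^{d+1}$. That set therefore contains a measurable fundamental domain of $\mathbb Z^{d+1}$.

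Let $V=|\eta^{-2}B_x(a_0,b)|$, which does not depend on $x$, and let

$$\Pi_x'=\{(l,j):N<l\le2N,\ j-lx\in\eta^{-2}B_x(a_0,b)\}.$$

This parallelepiped has volume $NV$. Its edges are parallel to those of $\Pi_x$ and at least $\eta^{-2}/2$ times as long. Shrink it about its center by the factor $1-3C_1\eta$. The result is covered by the translates of the fundamental domain by integer points of $\Pi_x'$. Consequently,

$$\#(\Pi_x'\cap\mathbb Z^{d+1})\ge(1-C_2\eta)NV,\qquad x\in H.\tag{15}$$

Call an integer pair $(n,j)$ *covered* if it belongs to $\Pi_x'$ for some $x\in H$. By (12), the set of such $x$ has measure at most $\{1+o(1)\}Vn^{-d}$, uniformly in the pair. Integrating (15) over $H$ and using (14), we get

$$\sum_{(n,j)\text{ covered}}n^{-d}\ge\{1-C_3\eta-o(1)\}N|Q|.$$

For every covered pair, $j/n$ lies in an $O(1/N)$-neighborhood of $Q$. The sum of $n^{-d}$ over all pairs with $N<n\le2N$ and $j/n$ in that neighborhood is $\{1+o(1)\}N|Q|$. Hence the number of uncovered pairs with $N<n\le2N$ and $j/n\in Q$ is at most

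$$\{C_3\eta+o(1)\}(2N)^dN|Q|=\{C_3\eta+o(1)\}(4A)^dN^{1+d/2}.\tag{16}$$

*Step 4: shrinking the tubes.* Let $W_x=B_x(N^{-1},N^{-1-1/k})$. Its elements have norm at most $2\Lambda/N$. Since $N^{-2}\le N^{-1-1/k}$,

$$\|x-\tilde x\|_\infty\le L/N\quad\Longrightarrow\quad W_{\tilde x}\subset(1+\Lambda L)W_x.\tag{17}$$

Put $\epsilon'=\epsilon/(1+2\Lambda^2)$. To each covered pair satisfying (5), attach the tube $j/n+\epsilon'W_{j/n}$, of volume $(2\epsilon')^dN^{-d-1}$. If $y$ belongs to this tube, (17) gives $j/n\in y+\epsilon W_y$, so $y\notin F$. Since $x_0$ is a density point of $F$, the union of these tubes has measure $o(N^{-d/2})$.

Their overlap is bounded independently of $N$. To see this, let $(n,j)\in\Pi_x'$ with $x\in H$, and suppose that its tube meets that of $(\tilde n,\tilde j)$. By (17), $\tilde j/\tilde n-x\in LW_x$, and hence $(\tilde n,\tilde j)\in L'\Pi_x$, where $L$ and $L'$ depend only on $\eta$, $d$ and $\Lambda$. The integer translates of $\Pi_x/2$ are disjoint, so $L'\Pi_x$ contains at most $(2L'+1)^{d+1}$ integer points.

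It follows that only $o(N^{1+d/2})$ covered pairs satisfy (5). Add (16), let $N\to\infty$, and then let $\eta\to0$. ∎

**Proof of Theorem 11** Make the same reductions as in the proof of Theorem 9 (ii), with $F=\pi(K)$. Index the coordinates of $\mathbb R^d$ by $1,\dots,d$, and note that $1\le k=d-1\le m-3$. By Proposition 8,

$$g(\pi(x))=\big(v_1(x),\dots,v_k(x)\big)/v_d(x),\qquad x\in K,$$

defines a Lipschitz map on $F$. Extend it to a bounded Lipschitz map on $\mathbb R^d$. We may assume that Proposition 10 applies at $x_0=\pi(q_0)$.

Let $N<n\le2N$ with $N$ large. Suppose that $\|q_n-q_0\|\le\delta/2$ and that $\pi(q_n)$ lies in the tube of (5) centered at $\pi(x)$, for some $x\in K$. Apply (4) with $\tau=\{\pi(q_n-x)\}_d/v_d(x)$. This gives

$$\|\mathcal S^*(q_n)-T_I(q_n)\|^{r-1}\le C(\epsilon N^{-1-1/k}+\epsilon^2N^{-2})^2\le C\epsilon^2n^{-2-2/(m-3)},$$

where $C$ does not depend on $\epsilon$.

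Let $a_n=\mathbb E\min\{1,n^\beta\|\mathcal S^*(q_n)-T_I(q_n)\|\}$, the minimum being read as $1$ when $q_n\notin U_I$. Chebyshev's inequality, (11) and Proposition 10 yield

$$\frac1N\sum_{N<n\le2N}a_n\le C\epsilon^{2/(r-1)}+\frac C{A^2}+o(1)$$

along powers of two. As $\epsilon$ and $A$ are arbitrary, these averages tend to zero, and so do the Cesàro means of $(a_n)$. A bounded nonnegative sequence with this property tends to zero along a set of density one (Walters 1982, Theorem 1.20). The differentiability of $T_I$ at $q_0$ completes the proof. ∎

**Proof of Proposition 12** Suppose that a flat block $K$ has positive measure. The locally Lipschitz function $\bar u_I$ equals $1$ on $K$. Choose a density point $x\in K$ at which $\bar u_I$ is differentiable. Its derivative there is zero.

Choose $w\in\mathbb R^m$ with $\sum_iw_i=0$ and $\pi(w)=v(x)$, and let $q=x+\tau w$. By (9) and (10), $\pi\{\mathcal S^*(q)-\mathcal S^*(x)\}=o(\tau)$ as $\tau\to0$. Thus

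$$\bar u_I(q)=\frac{\sum_{i\in I}x_i+o(\tau)}{\sum_{i\in I}x_i-\tau\sum_{l\notin I}v_l(x)},$$

which forces $\sum_{l\notin I}v_l(x)=0$. Equality of total masses gives $\sum_{l\notin I}x_l\{u_l(x)-1\}=0$. The values of (6) at the points $u_l(x)\ne1$, weighted by $x_l$, therefore sum to zero. This contradicts the sign assumption. The last assertion follows from Lemma 5 and Proposition 7. ∎

## C Proofs of the results of Section 4

**Proof of Proposition 14** *Step 1: convexity.* Differentiation gives

$$G_l:=\frac{\partial G}{\partial y_l}=\Big(\frac G{ky_l}\Big)^{r-1},\qquad\sum_ly_lG_l=G\Big\{1-\Big(\frac G\gamma\Big)^{r-2}\Big\}<G,$$

and

$$w^\top\nabla^2G\,w=(r-1)\Big\{\frac1G\Big(\sum_lG_lw_l\Big)^2-\sum_l\frac{G_l}{y_l}w_l^2\Big\}.$$

By the Cauchy–Schwarz inequality, this is negative for $w\ne0$. Hence, on $[\eta_0,1]^k$, it is at most $-c_G\|w\|^2$ for some $c_G>0$.

Since $0\le h(y-\nabla h(y)/\kappa)\le h(y)-\|\nabla h(y)\|^2/(2\kappa)$, we have Glaeser's inequality

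$$\|\nabla h\|^2\le2\kappa h.\tag{18}$$

On $[0,1]\times[\eta_0,1]^k$, the Hessian form of $(s_1,y)\mapsto h(y)s_1^2-G(y)$ in the direction $(t,w)$ is therefore at least

$$2ht^2-4\sqrt{2\kappa h}\,|t|\,\|w\|+(c_G-\kappa)\|w\|^2\ge(c_G-5\kappa)\|w\|^2.$$

For $\kappa\le c_G/5$, the set $\mathcal M_h$ is thus convex. It is compact and contained in $\mathring{\mathcal P}$, and Step 3 shows that it is nonempty.

*Step 2: projection on $\mathcal M_0$.* Fix $q\in\Omega$ and write $s^0=\mathcal S^0(q)$, $y=y(q)$ and $\tau=\tau(q)$. The ratios $s_i^0/q_i$ equal $1$ for $i=1,2$, exceed $1+\gamma/k$ for $3\le i<m$, and lie in $[2\eta_0,1/2]$ for $i=m$. By Condition 13 and the formula for $G_l$, the gradient of $D_\phi(\cdot\mid q)$ at $s^0$ is

$$\Big(0,0,\Big(\frac\tau{y_1}\Big)^{r-1},\dots,\Big(\frac\tau{y_k}\Big)^{r-1},-\Big(\frac{k\tau}{G(y)}\Big)^{r-1}\Big)=b\,\big(0,0,\nabla G(y),-1\big),$$

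where $b=\{k\tau/G(y)\}^{r-1}\ge1$. For $s\in\mathcal M_0$, convexity of the divergence and $s_m\le G(\bar s)$ give

$$D_\phi(s\mid q)-D_\phi(s^0\mid q)\ge b\{G(y)+\nabla G(y)^\top(\bar s-y)-G(\bar s)\}\ge\frac{c_G}2\|\bar s-y\|^2.\tag{19}$$

So $s^0$ is the projection of $q$ on $\mathcal M_0$. If $h(y)=0$, then $s^0\in\mathcal M_h\subset\mathcal M_0$, and $s^0$ is also the projection on $\mathcal M_h$.

*Step 3: localization.* Let $\kappa\le\eta_0$. Then $s^0+h(y)q_1^2(e_2-e_m)$ belongs to $\mathcal M_h$. Hence the projection $s$ of $q$ on $\mathcal M_h$ satisfies

$$D_\phi(s\mid q)-D_\phi(s^0\mid q)\le Lh(y)\le L\kappa,\tag{20}$$

with $L$ independent of $q$ and $h$. By (19), $\|\bar s-y\|\le\sqrt{2Lh(y)/c_G}$. By (18), $\sqrt h$ is Lipschitz with constant $\sqrt{\kappa/2}$. For $\kappa\le c_G/(4L)$, it follows that

$$h(\bar s)\ge h(y)/4.\tag{21}$$

The left side of (20) is a continuous function of $(s,q)$ on the compact set $\mathcal M_0\times\Omega$, and it vanishes only where $s=\mathcal S^0(q)$. Thus $s\to s^0$ as $\kappa\to0$, uniformly in $q$ and $h$. Write $u_i=s_i/q_i$. Since $b\ge1$, for small $\kappa$ we have

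$$\min_is_i>\eta_0,\qquad\phi'(u_2)-\phi'(u_m)\ge1/2.\tag{22}$$

*Step 4: a first order condition.* For small $|t|$, the vector

$$s+t(e_1-e_2)+h(\bar s)(2s_1t+t^2)(e_2-e_m)$$

belongs to $\mathcal M_h$. The derivative of the divergence along this curve vanishes at $t=0$, which gives

$$\phi'(u_2)-\phi'(u_1)=2s_1h(\bar s)\{\phi'(u_2)-\phi'(u_m)\}.$$

Together with (21) and (22), this proves (7). ∎

**Proof of Lemma 15** The definition of $y(q)$ gives

$$k\,y(q)+G(y(q))\mathbf 1=k\bar q+q_m\mathbf 1=:Y(q)\in[0,k]^k.$$

If $Y(q)=Y(q')$, then $y(q)-y(q')$ is a multiple of $\mathbf 1$, which must be zero because $G$ is increasing. Hence $Y(q)$ determines $y(q)$. As $Y$ has integer coefficients, the set

$$Z_n=\{y(q):q\in\Omega,\ nq\in\mathbb Z^m\}$$

has at most $(kn+1)^k$ elements.

The same identity gives $\|Y(q)-Y(q')\|\le C\|y(q)-y(q')\|$ on $\Omega$. Moreover, $Y$ is an affine map from the affine hull of $\mathcal P$ onto $\mathbb R^k$, so it has a bounded density under $\lambda$. Therefore

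$$\lambda\{q\in\Omega:\|y(q)-y\|\le t\}\le Ct^k,\qquad y\in\mathbb R^k,\ t>0.\tag{23}$$

Let $Z\subset\mathbb R^k$ be finite and $t\in(0,1]$. Convolve the indicator of the $t/2$-neighborhood of $Z$ with a standard mollifier supported in the ball of radius $t/2$, and multiply by $t^2$. The resulting function $h_{Z,t}\ge0$ equals $t^2$ on $Z$ and vanishes outside the $t$-neighborhood of $Z$. It satisfies $\|h_{Z,t}\|_{C^2}\le C$, with $C$ independent of $Z$ and $t$.

For $\sigma\in(0,1)$ and $\nu\ge1$, put

$$t_\nu=\sigma\nu^{-2}2^{-\nu},\qquad t_\nu'=\sigma\nu^{-2}2^{-\nu(1+1/k)},\qquad Z_\nu'=\bigcup_{n\le2^\nu}Z_n,$$

and define

$$h=\sigma\sum_{\nu\ge1}\nu^{-2}\big(h_{Z_{2^\nu},t_\nu}+h_{Z_\nu',t_\nu'}\big).$$

The series converges in $C^2$, and $\|h\|_{C^2}\le C\sigma$. By (23),

$$\lambda\{q\in\Omega:h(y(q))>0\}\le C\sum_{\nu\ge1}\big\{2^{\nu k}t_\nu^k+2^{\nu(k+1)}(t_\nu')^k\big\}\le C\sigma^k.$$

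Finally, $h\ge\sigma^3\nu^{-6}2^{-2\nu}$ on $Z_{2^\nu}$ and $h\ge\sigma^3\nu^{-6}2^{-2\nu(1+1/k)}$ on $Z_\nu'$. It remains to choose $\sigma$ small and to take $\nu=\lceil\log_2n\rceil$. ∎

**Proof of Theorem 16** Choose $\gamma$ so that $\lambda(\Omega)=(1-2m\gamma)^{m-1}>1-\epsilon/2$. Take $\kappa$ from Proposition 14, and take $h$ from Lemma 15 applied with $\epsilon/2$. Let $\mathcal M=\mathcal M_h$, and let $\mathcal B$ be the set of interior points $q_0$ of $\Omega$ with $h(y(q_0))=0$. Then $\lambda(\mathcal B)>1-\epsilon$.

For $q_0\in\mathcal B$, we have $\mathcal S^*(q_0)=\mathcal S^0(q_0)$. Since $\mathcal S^0$ is Lipschitz and preserves the first two coordinates,

$$\|\mathcal S^*(q)-\mathcal S^*(q_0)\|\ge2\gamma\max_{i=1,2}|u_i(q)-1|-C\|q-q_0\|,\qquad q\in\Omega.\tag{24}$$

All ratios $u_i(q)$ are at least $\eta_0$, and $|\phi_r'(x)|\le\eta_0^{1-r}|x-1|^{r-1}$ for $x\ge\eta_0$. Thus (7) gives

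$$\max_{i=1,2}|u_i(q)-1|\ge c\,h(y(q))^{1/(r-1)}.$$

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $q_n\in\Omega$ and $\|q_n-q_0\|\le n^{-1/2}\log n$ for all large $n$. For such $n$, Lemma 15 yields

$$\|\mathcal S^*(q_n)-\mathcal S^*(q_0)\|\ge c\,n^{-\beta}(\log n)^{-6/(r-1)}-Cn^{-1/2}\log n.$$

When $n$ is a power of two, the same bound holds with $\alpha$ in place of $\beta$. Both claims follow, because $6/(r-1)<2$, $\alpha<1/2$ and, in case (ii), $\beta<1/2$. ∎

**Proof of Theorem 17** Use the construction with $r=6$ and $\gamma$ as in the previous proof. Let $a_n=\max(\epsilon_n,n^{-1/4})^{1/2}$ and

$$\theta(t)=\min\big(\{1\}\cup\{n^{-5}:a_n\ge t\}\big),\qquad t>0.$$

Since $a_n\to0$, the function $\theta$ is positive. It is also nondecreasing.

Choose a smooth function $\phi''$, positive except at $1$, with $\phi''(x)\le\theta(|x-1|)$ for $x\ne1$ near $1$. A sum of bump functions with sufficiently small coefficients has these properties. By modifying it away from $1$, we can arrange that it equals $\phi_6''$ for $|x-1|\ge\gamma/k$ and has the same integral as $\phi_6''$ on each of $[1-\gamma/k,1]$ and $[1,1+\gamma/k]$. With $\phi(1)=\phi'(1)=0$, Condition 13 then holds. For large $n$,

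$$|x-1|\le a_n\quad\Longrightarrow\quad|\phi'(x)|\le n^{-5}.$$

Define $\mathcal M$ and $\mathcal B$ for this $\phi$ as in the previous proof, and let $q_0\in\mathcal B$. By (7) and Lemma 15, almost surely, for all large $n$,

$$\max_{i=1,2}|\phi'(u_i(q_n))|\ge c\,n^{-4}(\log n)^{-6}>n^{-5}.$$

Hence $\max_{i=1,2}|u_i(q_n)-1|>a_n$. By (24), the estimation error is at least $2\gamma a_n-Cn^{-1/2}\log n$, which eventually exceeds $a_n^2\ge\epsilon_n$. ∎
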